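# The Exact Price of Inexact Policy Updates in Generalized Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized policy mirror descent (GPMD) solves an optimization subproblem in every state at every iteration. Zhan et al. (2023) showed that solving these subproblems to accuracy $\varepsilon_{\sf opt}$ leaves an error floor of order at most $H^2\varepsilon_{\sf opt}/\beta$. Here $H=1/(1-\gamma)$ is the effective horizon, and $\beta=\eta\tau/(1+\eta\tau)$ for learning rate $\eta$ and regularization parameter $\tau$.

We determine the worst-case floor exactly. For $\gamma>1/2$, it equals $(\gamma H^2+\beta H)\varepsilon_{\sf opt}$, plus $2H^2$ times the policy evaluation error. Rejecting any update that worsens the subproblem objective removes the term $\gamma H^2\varepsilon_{\sf opt}$. Strong convexity offers the same protection only up to a threshold. With a fixed number of actions, this threshold lies at $\beta\varepsilon_{\sf opt}\asymp\tau/H^2$, and the floor grows across it by a factor of order at least $1/\beta$. Finally, we study solvers that are exact but late. For every lag, convergence on all instances requires a *large* learning rate, with critical value $\eta\tau=2H^2-\Theta(H)$.

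**Keywords:** policy mirror descent, regularization, inexact updates, error floor, lower bounds

## 1 Introduction

Many reinforcement learning algorithms alternate between evaluating a policy and improving it. In policy mirror descent (Lan, 2023), the improvement step consists of one regularized optimization problem per state. Zhan et al. (2023) introduced GPMD, in which the regularizer also generates the Bregman divergence. They proved dimension-free linear convergence for every convex regularizer and every learning rate. They also showed that this convergence survives inexact computation, up to an error floor, but gave no lower bound. The present paper determines how far their stability guarantee can be improved.

### 1.1 The role of the policy update

For most regularizers the subproblem has no closed-form solution, so a numerical solver is needed. This introduces two kinds of imperfection.

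- *Limited accuracy.* The solver stops once its objective is close to the minimum.
- *Lag.* The solver runs alongside policy evaluation and delivers its answer a few iterations late.

GPMD responds to these in an unusual way. Its dual variable is an exponential average of past Q-functions and is never recomputed from the returned policy. A solver's mistake therefore affects later iterations only through the value of the mistaken policy. One might expect a small learning rate to average such mistakes away, yet the known bound diverges as the learning rate vanishes. We show that the worst-case floor neither vanishes nor diverges.

### 1.2 Main contributions

The table lists the error floors for the value function under exact policy evaluation, with $\kappa=\beta\varepsilon_{\sf opt}/\tau$. The guarantee of Zhan et al. (2023, Theorem 2) is $O(H^2\varepsilon_{\sf opt}/\beta)$ in every row.

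| Setting | Worst-case floor |
|---|---|
| Convex regularizers | exactly $(\gamma H^2+\beta H)\varepsilon_{\sf opt}$ |
| Convex regularizers, worsening updates rejected | exactly $\beta H\varepsilon_{\sf opt}$ |
| Strongly convex, fixed number of actions, $\kappa\lesssim H^{-2}$ | $\Theta(\beta H\varepsilon_{\sf opt})$ |
| Strongly convex, eight actions, $\kappa\gtrsim H^{-2}$ | $\Omega(H\varepsilon_{\sf opt})$ |

- **An exact floor.** Theorems 1 and 2 match including constants, at every learning rate, and also cover evaluation errors. The upper bound does not use convexity.
- **A threshold under strong convexity.** Theorem 3 locates the solver accuracy at which errors begin to reinforce one another.
- **A critical learning rate under lag.** Theorem 4 shows that a late solver always converges if $\eta\tau\ge2H(H-1)$, and can cycle for every $\eta\tau\le2H(H-3)$.

### 1.3 Related works

**Error propagation.** Approximate policy iteration has a tight floor of order $H^2$ times the error (Bertsekas and Tsitsiklis, 1996, Section 6.2). It corresponds to the limit $\eta\to\infty$ of our setting. Conservative or averaged updates can reduce the horizon dependence (Scherrer, 2014; Vieillard et al., 2020), so that lower bound does not settle the case of finite $\eta$.

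Cen et al. (2022) treat evaluation errors under entropy regularization, and Lan (2023) analyzes a particular inner solver. More recently, Davey et al. (2025) refined the treatment of evaluation errors in entropy-regularized GPMD, while avoiding optimization errors by storing past Q-functions. Nanda and Chen (2026) analyze smoothed greedy steps on averaged Q-functions, including the zero-regularizer case that appears in our examples. The lower bounds of Johnson et al. (2023) concern the rate of exact methods. We know of no earlier lower bound on the optimization-error floor of GPMD at finite learning rates.

**Cycling and safeguards.** Asynchronous policy iteration can cycle (Williams and Baird, 1993), and comparison steps can restore convergence (Bertsekas and Yu, 2010). Our acceptance test is in the same spirit. Chen (2026) obtains cycles from unequal update frequencies across states. In our examples, all states are updated together.

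**Proof techniques.** Lemma 1 adapts the one-sided Bellman residual recursion of Tsitsiklis (2002). We apply it to the objective value that the solver attains, in place of the optimal one. Appendix A uses the standard smoothness inequality for follow-the-regularized-leader and the state-by-state regret viewpoint of Even-Dar et al. (2009).

### 1.4 Notation

We write $\Delta(\mathcal A)$ for the probability simplex, $\|\cdot\|$ for the $\ell_\infty$ norm, and $\max x$ for the largest entry of $x$. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry. For $Q\in\mathbb R^{\mathcal S\times\mathcal A}$ and a policy $\pi$, the vector $\langle Q,\pi\rangle$ has entries $\langle Q(s),\pi(s)\rangle$.

## 2 Model and algorithms

### 2.1 Problem settings

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$. Each state has a proper, lower semicontinuous regularizer $h_s:\Delta(\mathcal A)\to\mathbb R\cup\{\infty\}$. Given $\tau>0$, the regularized values of a policy are the unique solution of
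$$Q^\pi=r+\gamma PV^\pi,\qquad V^\pi(s)=\langle Q^\pi(s),\pi(s)\rangle-\tau h_s(\pi(s)).\tag{1}$$
The optimal values satisfy
$$Q^\star=r+\gamma PV^\star,\qquad V^\star(s)=\max_p\{\langle Q^\star(s),p\rangle-\tau h_s(p)\},$$
and the maximizers form an optimal policy $\pi^\star$. These facts follow from the usual contraction argument, which does not need convexity.

We write $V_k,Q_k$ for the values of the $k$-th policy $\pi_k$, and set $E_k=\|V^\star-V_k\|$.

### 2.2 Algorithm: approximate GPMD

Fix $\eta\in(0,\infty)$, and let $\alpha=1/(1+\eta\tau)$ and $\beta=1-\alpha$. At iteration $k$, GPMD receives an estimate satisfying $\|\widehat Q_k-Q_k\|\le\varepsilon_{\sf eval}$. It then chooses $\pi_{k+1}(s)$ as an $\varepsilon_{\sf opt}$-approximate minimizer of
$$f_{k,s}(p)=-\langle\widehat Q_k(s),p\rangle+\tau h_s(p)+\frac1\eta\Big[h_s(p)-h_s(\pi_k(s))-\langle\xi_k(s),p-\pi_k(s)\rangle\Big].$$
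We call the rescaled dual variable $\theta_k=\tau\xi_k$ the *score*. It evolves as
$$\theta_{k+1}=\alpha\theta_k+\beta\widehat Q_k.\tag{2}$$

Define
$$J_{k,s}(p)=\langle\theta_k(s),p\rangle-\tau h_s(p),\qquad M_k(s)=\max_pJ_{k,s}(p),\qquad m_k(s)=J_{k,s}(\pi_k(s)).$$
The sum $\beta f_{k,s}+J_{k+1,s}$ does not depend on $p$. Hence the accuracy requirement is equivalent to
$$m_k\ge M_k-\delta,\qquad\delta:=\beta\varepsilon_{\sf opt}.\tag{3}$$
An initialization is *valid* if $m_0=M_0$. Up to immaterial constant shifts, this is the condition $\xi_0(s)\in\partial h_s(\pi_0(s))$ of Zhan et al. (2023).

**Uphill steps.** We also track how much the solver may worsen its objective relative to the current policy. For a parameter $\sigma\in[0,\varepsilon_{\sf opt}]$, we require $f_{k,s}(\pi_{k+1}(s))\le f_{k,s}(\pi_k(s))+\sigma$, that is,
$$m_{k+1}(s)\ge J_{k+1,s}(\pi_k(s))-\beta\sigma.\tag{4}$$

- For $\sigma=\varepsilon_{\sf opt}$, condition (4) follows from (3). This is Algorithm 2 of Zhan et al. (2023).
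- Any solver achieves $\sigma=0$ through the following *acceptance test*: keep $\pi_k(s)$ whenever the returned point has a larger value of $f_{k,s}$. The test preserves (3).

## 3 Main results

### 3.1 The exact error floor

The worst-case floor turns out to be
$$F:=\frac{2\varepsilon_{\sf eval}+\gamma\sigma}{(1-\gamma)^2}+\frac{\eta\tau}{1+\eta\tau}\cdot\frac{\varepsilon_{\sf opt}}{1-\gamma}.$$

**Theorem 1 (Upper bound).** *For any regularizers, convex or not, every run from a valid initialization satisfies*
$$E_k\le F+2H\big(1-\beta(1-\gamma)\big)^k\|Q^\star-\theta_0\|\qquad\text{for all }k\ge0.$$

**Theorem 2 (Matching lower bound).** *Fix any $\eta,\tau>0$ and any tolerances with $F\le H$. Let $n$ be a positive integer with $\gamma(1-1/n)\ge1/2$. There is an MDP with $2n+1$ states, $2n+1$ actions and $h_s\equiv0$, and a run from a valid initialization, such that one fixed state $L$ satisfies*
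$$V^\star(L)-V_k(L)\ge\frac{n-1}{n-1+H}\,F\qquad\text{for all }k\ge1.$$

Letting $n\to\infty$ shows that the supremum of $\limsup_kE_k$ over instances and runs equals $F$ whenever $\gamma>1/2$ and $F\le H$. The latter condition says only that the floor fits within the range of unregularized values. The loss occurs at every iteration $k\ge1$, so returning the best of these iterates does not help.

**Comparison with Zhan et al. (2023, Theorem 2).** Their floor for convex regularizers has order $H^2(\varepsilon_{\sf eval}+\varepsilon_{\sf opt})/\beta$. Theorem 1 removes the factor $1/\beta$ and keeps their contraction rate. Theorem 2 shows that no further improvement is possible for their algorithm. Adding the acceptance test reduces the optimization term to $\beta H\varepsilon_{\sf opt}$, which improves on their bound by a factor of order $H/\beta^2$.

Theorem 1 also addresses their question about nonconvex regularizers, provided that the solver's accuracy is measured against the global optimum.

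**Remark 1.** The threshold $\gamma=1/2$ cannot be lowered. For $\gamma<1/2$ and $\varepsilon_{\sf eval}=0$, the floor is at most $\beta\varepsilon_{\sf opt}/(1-2\gamma)$, which vanishes with $\eta$. See Section 4.2.

### 3.2 Strongly convex regularizers

Strong convexity forces an approximate solution to lie near the exact one. The relevant measure of accuracy is
$$\kappa:=\frac{\delta}{\tau}=\frac{\eta\,\varepsilon_{\sf opt}}{1+\eta\tau}.$$

**Theorem 3 (Accuracy threshold).** *Let $\gamma\ge3/4$, $\varepsilon_{\sf eval}=0$ and $\sigma=\varepsilon_{\sf opt}$. All runs below start from a valid initialization.*

*(a) Suppose that $|\mathcal A|\ge2$ and every $h_s$ is $1$-strongly convex in the $\ell_1$ norm. Then*
$$\kappa\le\frac1{100H^2\min\{|\mathcal A|,H\}}\quad\Longrightarrow\quad\limsup_kE_k\le8\beta H\varepsilon_{\sf opt}.$$

*(b) Suppose that $\kappa\ge256/H^2$ and $H\varepsilon_{\sf opt}\le1$. There is an MDP with seven states and eight actions, a quadratic regularizer that is $1$-strongly convex in the $\ell_1$ norm, and a run with $E_k\ge H\varepsilon_{\sf opt}/9$ for all $k\ge1$.*

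*(c) If $\kappa>\log(2n+1)$, then Theorem 2 holds for the negative entropy, with its bound multiplied by $1-\log(2n+1)/\kappa$.*

With eight actions, the worst-case floor divided by $H\varepsilon_{\sf opt}$ thus rises from at most $8\beta$ to at least $1/9$ while $\kappa$ changes by a constant factor. For large $\kappa$, even entropy regularization suffers nearly the full floor $F$.

Part (a) is tight up to the factor 8. In a one-state MDP with zero rewards, a solver that always returns $p$ with $\tau(h(p)-\min h)=\delta$ loses $\beta H\varepsilon_{\sf opt}$.

### 3.3 Exact but late updates

*GPMD with lag $d\ge1$* uses (2) with exact Q-functions and lets $\pi_k(s)$ maximize $J_{k-d,s}$ for $k\ge d$. The score $\theta_0$ and the first $d$ policies are arbitrary, subject to having finite values. The solver's error is now at most $2\|\theta_k-\theta_{k-d}\|$ in (3), so it vanishes whenever the scores converge.

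**Theorem 4 (Critical learning rate).** *Let $\gamma\ge3/4$ and $d\ge1$.*

*(a) If $\eta\tau\ge2H(H-1)$, then $E_k\to0$ for every MDP, regularizer and initialization.*

*(b) If $0<\eta\tau\le2H(H-3)$, there is an MDP with $h_s\equiv0$ and an initialization from which the iterates cycle through suboptimal policies. Every subproblem along the cycle has a unique solution.*

*(c) If each late solution must pass the acceptance test for the current subproblem, then $E_k\to0$ for every $\eta>0$, MDP, regularizer and initialization.*

Thus the guarantee of convergence at all learning rates does not survive a single iteration of lag. Over the class of convex regularizers, reducing the learning rate is no remedy.

## 4 Analysis for the exact floor (Theorems 1 and 2)

### 4.1 Preparation: basic facts

The central quantity is the residual $Z_k:=\theta_k-r-\gamma Pm_k$. It controls how much the scores overestimate the current Q-function.

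**Lemma 1 (Overestimation).** *For all $k$, one has $\max(\theta_k-Q_k)\le H\max Z_k$. Moreover, under (4),*
$$\max Z_k\le(1+\gamma)\varepsilon_{\sf eval}+\gamma\sigma+\alpha^k\|Z_0\|.$$

*Proof.* By (1),
$$m_k-V_k=\langle\theta_k-Q_k,\pi_k\rangle,\qquad\theta_k-Q_k=Z_k+\gamma P(m_k-V_k).\tag{5}$$
Hence $\max(\theta_k-Q_k)\le\max Z_k+\gamma\max(\theta_k-Q_k)$, which gives the first claim. Next, (2) and (4) imply
$$\theta_{k+1}\le\alpha\theta_k+\beta(r+\gamma PV_k+\varepsilon_{\sf eval}),\qquad m_{k+1}\ge\alpha m_k+\beta(V_k-\varepsilon_{\sf eval}-\sigma).$$
The terms in $V_k$ cancel in $Z_{k+1}$, leaving $Z_{k+1}\le\alpha Z_k+\beta\big((1+\gamma)\varepsilon_{\sf eval}+\gamma\sigma\big)$. Iterating proves the second claim. ∎

**Lemma 2 (Value gap).** *Under (3), $E_k\le\max(Q^\star-\theta_k)+\delta+H\max Z_k$.*

*Proof.* Write $V^\star-V_k=(V^\star-M_k)+(M_k-m_k)+(m_k-V_k)$. The first term is at most $\max(Q^\star-\theta_k)$, and the second is at most $\delta$. The third is bounded by (5) and Lemma 1. ∎

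The next lemma lets us begin our constructions at $k=1$.

**Lemma 3 (Initialization).** *Suppose each $h_s$ is convex and continuous on $\Delta(\mathcal A)$. Then any prescribed $\theta_1$ is produced by some valid initialization with $\widehat Q_0=Q_0$.*

*Proof.* Map a policy $\pi$ to the set of exact maximizers for the score $(\theta_1-\beta Q^\pi)/\alpha$. This map has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\pi_0$. Take $\theta_0=(\theta_1-\beta Q^{\pi_0})/\alpha$. ∎

### 4.2 Proof of Theorem 1

**Step 1: reduction to a scalar sequence.** Define
$$z_k=\max(Q^\star-\theta_k)-\gamma F-\varepsilon_{\sf eval}+H\alpha^k\|Z_0\|.$$
The definition of $F$ gives $(1-\gamma)F=\varepsilon_{\sf eval}+\delta+H\big((1+\gamma)\varepsilon_{\sf eval}+\gamma\sigma\big)$. Lemmas 1 and 2 therefore yield $E_k-F\le z_k$.

**Step 2: contraction.** Since $Q^\star-\widehat Q_k\le\gamma E_k+\varepsilon_{\sf eval}$, the recursion (2) gives
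$$z_{k+1}\le\alpha z_k+\beta\gamma(E_k-F)\le(\alpha+\beta\gamma)z_k.$$
Thus $E_k\le F+(\alpha+\beta\gamma)^kz_0$. Up to this point, we have not used validity of the initialization.

If $m_0=M_0$, then $Z_0=\theta_0-Q^\star-\gamma P(M_0-V^\star)$, so $\|Z_0\|\le(1+\gamma)\|Q^\star-\theta_0\|$. It follows that $z_0\le2H\|Q^\star-\theta_0\|$. ∎

**Proof of Remark 1.** Let $E=\limsup_kE_k$, which is finite by Theorem 1. Under exact evaluation, (2) gives
$$0\le Q^\star-Q_k\le\gamma E+o(1),\qquad-o(1)\le Q^\star-\theta_k\le\gamma E+o(1).\tag{6}$$
By (5) and the decomposition in Lemma 2,
$$E_k\le\max(Q^\star-\theta_k)+\delta+\max(\theta_k-Q_k).$$
Hence $E\le\delta+2\gamma E$. ∎

### 4.3 Proof of Theorem 2

In our construction, the solver selects some actions just as their values dip and others just as their values spike. These choices create the dips and spikes that it exploits.

**Step 1: periodic averages.** For $t\in\mathbb Z_n$, let
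$$\phi_k(t)=\frac{\beta\,\alpha^{(k-1-t)\bmod n}}{1-\alpha^n}.$$
This is the periodic solution of $\phi_{k+1}(t)=\alpha\phi_k(t)+\beta\mathbf 1[k\equiv t]$. Its values sum to one over a period, and its minimum $\omega\le1/n$ occurs at $k\equiv t$. Its maximum is $\alpha\omega+\beta$, so
$$0\le\phi_k(t)-\omega\le\beta(1-\omega).\tag{7}$$
Write $\varepsilon=\varepsilon_{\sf eval}$ and define
$$\bar\gamma=\gamma(1-\omega),\quad A=\frac{2\varepsilon+\sigma}{1-\bar\gamma},\quad\bar\sigma=\frac\sigma{1-\omega},\quad c=\bar\gamma A+\varepsilon,\quad R=c+\varepsilon+\delta.$$
Then $A=c+\varepsilon+\sigma$. Since $\bar\gamma\ge1/2$, we also have $\bar\sigma\le\gamma A$.

**Step 2: the MDP.** The states are $L$, together with $X_t$ and $Y_t$ for $t\in\mathbb Z_n$. Every state has the same actions, listed below with the convention $0/0=0$.

| Action | Reward | Next state | Evaluation error for $k\ge1$ |
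|---|---|---|---|
| $\mathsf{low}_t$ | $0$ | $X_t$ | $+\varepsilon$ |
| $\mathsf{high}_t$ | $A-\bar\sigma$ | $Y_t$ with probability $\bar\sigma/(\gamma A)$, otherwise $L$ | $-\varepsilon$ |
| $\mathsf{best}$ | $R$ | $L$ | $-\varepsilon$ |

All rewards lie in $[0,R]$, because $0\le A-\bar\sigma\le c+\varepsilon$. Hence $V^\star\equiv HR$.

**Step 3: the run.** For $k\ge1$, prescribe the values
$$V_k(L)=0,\qquad V_k(X_t)=A\,\mathbf 1[k\not\equiv t],\qquad V_k(Y_t)=A\,\mathbf 1[k\equiv t].$$
Let $\pi_k$ play $\mathsf{low}_k$ where the prescribed value is $0$, and $\mathsf{high}_k$ elsewhere. In every state, the prescribed values give
$$Q_k(\mathsf{low}_t)=\gamma A\,\mathbf 1[k\not\equiv t],\quad Q_k(\mathsf{high}_t)=A-\bar\sigma\,\mathbf 1[k\not\equiv t],\quad Q_k(\mathsf{best})=R.$$
In particular, $Q_k(\mathsf{low}_k)=0$ and $Q_k(\mathsf{high}_k)=A$. So (1) holds, and the prescribed values are the true values of $\pi_k$.

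**Step 4: the solver meets its tolerances.** The recursion (2) is solved by
$$\theta_k(\mathsf{low}_t)=c-\gamma A(\phi_k(t)-\omega),\qquad\theta_k(\mathsf{high}_t)=c+\bar\sigma(\phi_k(t)-\omega).$$
The action played has score exactly $c$. By (7), every $\mathsf{low}$ or $\mathsf{high}$ action has score at most $c+\beta\sigma\le c+\delta$. The estimate for $\mathsf{best}$ always equals $c+\delta$, so its score stays at most $c+\delta$ once it starts below that level. This verifies (3) and (4) for $k\ge1$.

Use Lemma 3 to reach these scores at $k=1$, taking $\theta_1(\mathsf{best})$ sufficiently negative. Since $Q^\pi$ is bounded uniformly in $\pi$, the initial policy then avoids $\mathsf{best}$. Hence (4) also holds at $k=0$.

**Step 5: the loss.** For every $k\ge1$,
$$V^\star(L)-V_k(L)=HR=H\Big(\frac{2\varepsilon+\bar\gamma\sigma}{1-\bar\gamma}+\delta\Big).$$
The bounds $\gamma(1-1/n)\le\bar\gamma\le\gamma$ give $\frac{n-1}{n-1+H}F\le HR\le F$. In particular, $R\le1$ when $F\le H$. ∎

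## 5 Numerical illustrations

Both illustrations use $\gamma=0.9$ and can be checked by hand.

### 5.1 Size of the floor

Let $\eta\tau=0.01$ and $\varepsilon_{\sf eval}=0$. The value floor in Zhan et al. (2023, Theorem 2) is about $52{,}751\,\varepsilon_{\sf opt}$. The exact worst case is about $90.1\,\varepsilon_{\sf opt}$. With the acceptance test, it is about $0.099\,\varepsilon_{\sf opt}$.

### 5.2 A six-state cycle

Let $\eta\tau=1$ and $d=1$. Take the MDP of Appendix B.4 with period $n=4$ and parameters $A=1/4$, $\lambda=7/30$. It has six states and three actions. The score used at time $k$ is $(8Q_{k-2}+4Q_{k-3}+2Q_{k-4}+Q_{k-5})/15$. The table shows these scores at state $X_0$, with the current Q-values in parentheses.

| Action | $k\equiv0$ | $k\equiv1$ | $k\equiv2$ | $k\equiv3$ |
|---|---|---|---|---|
| $\mathsf{rest}$ | 0.40 (0.1) | **0.70** (1) | 0.40 (0.1) | **0.70** (1) |
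| $\mathsf{hold}$ | 0.41 (0.25) | 0.57 (0.73) | **0.41** (0.25) | 0.57 (0.73) |
| $\mathsf{bait}$ | **0.42** (0) | 0.66 (0.9) | 0.33 (0.225) | 0.615 (0.9) |

The value of $X_0$ repeats $0,1,\frac14,1$ forever.

## 6 Discussion

We have determined the worst-case error floor of approximate GPMD. Its quadratic sensitivity to solver error comes entirely from updates that are worse than the current policy on the subproblem. Rejecting these updates also eliminates the cycles caused by lag.

Several questions remain open. For strongly convex regularizers with arbitrarily many actions, our bounds place the critical $\kappa$ only between the orders $H^{-3}$ and $H^{-2}$. We also do not determine the floor between the regimes of Theorem 3(b) and 3(c). Finally, our lower bounds choose the initialization and the errors adversarially, and independent random errors may cost less.

## A Analysis for strongly convex regularizers (Theorem 3)

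### A.1 Proof of part (a)

Let $E=\limsup_kE_k$ and $N=\min\{|\mathcal A|,H\}\ge2$. Theorem 1 gives $\beta E\le H^2\delta$, so we may assume $E,\delta>0$. Put $u_k=Q_k-\theta_k$. By (6) and Lemma 1,
$$\|u_k\|\le E+o(1),\qquad\theta_{k+1}-\theta_k=\beta u_k\ge-H\delta-o(1).\tag{8}$$

**Step 1: a two-sided residual recursion.** Let $b_k=r+\gamma PM_k-\theta_k$. Then
$$b_{k+1}=\alpha b_k+\beta\gamma Pe_k,\qquad e_k:=\frac{M_{k+1}-\alpha M_k}\beta-V_k.\tag{9}$$
Let $\tilde\pi_k(s)$ be the exact maximizer of $J_{k,s}$. By (5),
$$e_k=\frac{M_{k+1}-M_k-\beta\langle u_k,\tilde\pi_k\rangle}\beta+(M_k-m_k)+\langle u_k,\tilde\pi_k-\pi_k\rangle.$$

Strong convexity gives $J_{k,s}(p)\le M_k(s)-\frac\tau2\|p-\tilde\pi_k(s)\|_1^2$. This has two consequences. First, $\|\pi_k(s)-\tilde\pi_k(s)\|_1\le\sqrt{2\kappa}$. Second, since $J_{k+1,s}(p)=J_{k,s}(p)+\beta\langle u_k(s),p\rangle$, the first term of $e_k(s)$ lies in $[0,\frac\beta{2\tau}\|u_k(s)\|^2]$. Therefore
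$$-\sqrt{2\kappa}E-o(1)\le e_k(s)\le\delta+\sqrt{2\kappa}E+\frac\beta{2\tau}\|u_k(s)\|^2+o(1).\tag{10}$$
The lower bound and (9) give $b_k\ge-\sqrt{2\kappa}E-o(1)$. Since $Z_k\le\gamma\delta-b_k$, we obtain
$$\max Z_k\le\gamma\delta+\sqrt{2\kappa}E+o(1).\tag{11}$$

**Step 2: averaging the quadratic term.** The scores are bounded and can only fall slowly, so they can rise quickly only rarely. To use this, let $T=\lceil E/(H\delta)\rceil$ and write $[x]_k=\frac1T\sum_{j=k-T+1}^kx_j$.

Telescoping and (6) give $\beta[u]_k\le E/T+o(1)\le H\delta+o(1)$. By (8), we also have $\beta|u_j|\le\beta u_j+2H\delta+o(1)$ entrywise. Since $\|u_j(s)\|^2\le\|u_j\|\sum_a|u_j(s,a)|$, it follows that
$$\beta\big[\|u(s)\|^2\big]_k\le3|\mathcal A|H\delta E+o(1).$$
The left side is also at most $\beta E^2+o(1)\le H^2\delta E+o(1)$. Window averages obey the same linear recursion (9). Hence (10) yields
$$[b]_k\le\delta+\sqrt{2\kappa}E+\tfrac32NH\kappa E+o(1).\tag{12}$$

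**Step 3: returning to the last iterate.** Let $P^\star$ be the state-action transition matrix of $\pi^\star$. Bounding $M_k(s)$ below by $J_{k,s}(\pi^\star(s))$ gives $(I-\gamma P^\star)(Q^\star-\theta_k)\le b_k$. Thus $[Q^\star-\theta]_k\le H\max[b]_k$. By (8),
$$Q^\star-\theta_k\le[Q^\star-\theta]_k+\tfrac12(T-1)H\delta+o(1)\le H\max[b]_k+\tfrac12E+o(1).$$
Substitute this bound, (11) and (12) into Lemma 2. Using $1+\gamma H=H$, we get
$$E\le2H\delta+\Big(\tfrac12+2H\sqrt{2\kappa}+\tfrac32NH^2\kappa\Big)E.$$
By hypothesis, the bracket is at most $0.5+0.2+0.015<3/4$. Hence $E\le8H\delta$. ∎

### A.2 Proof of part (b)

We slow down the example of Section 4.3 so that the solver needs to move only $O(1/H)$ probability mass.

**Step 1: the instance.** Start from that example with discount $3/4$, period $n=3$, no evaluation error, and both solver tolerances equal to $\varepsilon_0=H\varepsilon_{\sf opt}/36$. Its parameters satisfy $A\le4\varepsilon_0$ and $\varepsilon_0\le R\le4\varepsilon_0$.

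Let $W_k(s)$ be the periodic solution of $W_{k+1}(s)=\alpha W_k(s)+\beta V_k(s)$. By (7), it varies over $k$ by at most $\beta A$. Define
$$g=\frac{4\gamma}3,\qquad\nu=\frac{3(1-\gamma)}\gamma\le\min\Big\{1,\frac4H\Big\},\qquad y_s=gc-\gamma\max_kW_k(s).$$

The new MDP has discount $\gamma$. Each old action keeps its transitions, and its reward becomes $g\,r(a)-(1-\nu)y_s$. We add a self-loop $\mathsf{idle}$ with reward $\nu y_s$. Since $|y_s|\le A$, the rewards span at most $14\varepsilon_0\le1$. A common shift places them in $[0,1]$ without affecting the argument.

With $e_a$ denoting the point mass at action $a$, take
$$h_s(p)=\frac\mu2\big(\|p-e_{\sf idle}\|_2^2-2\nu^2\big),\qquad\mu=\frac{H^2\kappa}{32}\ge8.$$
There are eight actions, so $h_s$ is $1$-strongly convex in the $\ell_1$ norm.

**Step 2: the values.** Wherever the old run plays $a$, play $(1-\nu)e_{\sf idle}+\nu e_a$. The regularizer vanishes at this point, and the terms in $y_s$ cancel. The old values still solve (1), because $\nu g+(1-\nu)\gamma=1$. In particular, $V_k(L)=0$.

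The policy $(1-\nu)e_{\sf idle}+\nu e_{\sf best}$ has value $H\nu gR=4R$. Hence $E_k\ge4\varepsilon_0=H\varepsilon_{\sf opt}/9$.

**Step 3: the solver meets its tolerance.** Use Lemma 3 to initialize so that old actions have scores $g\theta_k^{\rm old}(a)-(1-\nu)y_s$, while $\mathsf{idle}$ has score $\nu y_s+\gamma W_k(s)$. Relative to $\mathsf{idle}$, the selected old action has nonnegative score. Every old action has relative score at most
$$g\beta\varepsilon_0+\beta A\le6\beta\varepsilon_0=H\delta/6.$$
Thus $m_k(s)\ge\theta_k(s,\mathsf{idle})$. If $p$ puts mass $x$ outside $\mathsf{idle}$, then
$$J_{k,s}(p)-m_k(s)\le\frac{H\delta}6x-\frac{\tau\mu}2x^2+\tau\mu\nu^2\le\frac{H^2\delta^2}{72\tau\mu}+\tau\mu\nu^2\le\frac49\delta+\frac12\delta.$$
This proves (3), and (4) follows because $\sigma=\varepsilon_{\sf opt}$. ∎

### A.3 Proof of part (c)

Use the example of Section 4.3 with both solver tolerances equal to $\varepsilon_{\sf opt}(1-\log(2n+1)/\kappa)$, and initialize by Lemma 3. Its policies are deterministic for $k\ge1$, so entropy regularization leaves their values unchanged. It can only increase $V^\star$, and it increases $M_k$ by at most $\tau\log(2n+1)$. Hence (3) holds with the original tolerance. ∎

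## B Analysis for late updates (Theorem 4)

Throughout, let $\ell=d+1$ and $x=\eta\tau$.

### B.1 Proof of parts (a) and (c)

**Part (a).** The policy $\pi=\pi_{j+\ell}$ is an exact maximizer for the score $Q_j+e$, where $e=\alpha(\theta_j-Q_j)$. Define $U(s)=\langle Q_j(s),\pi(s)\rangle-\tau h_s(\pi(s))$. Comparing $\pi$ with $\pi_j$ and with $\pi^\star$ gives
$$U\ge V_j-2\|e\|,\qquad U\ge V^\star-\gamma E_j-2\|e\|.$$
Also, $V^\pi=U+\gamma\langle P(V^\pi-V_j),\pi\rangle$. The first inequality therefore yields $V^\pi-V_j\ge-2H\|e\|$. The second then yields $E_{j+\ell}\le\gamma E_j+2H\|e\|$.

Let $\bar E_j=\sum_{i<j}\beta\alpha^{j-1-i}E_i$. The entries of $Q^\star-Q_j$ lie in $[0,\gamma E_j]$, and those of $Q^\star-\theta_j$ lie within $O(\alpha^j)$ of $[0,\gamma\bar E_j]$. Therefore
$$E_{j+\ell}\le\gamma(1+2\alpha H)\max\{E_j,\bar E_j\}+O(\alpha^j).$$
The coefficient is less than one when $1+x>2H(H-1)$. Induction shows that $E_k$ is bounded, and taking upper limits gives $E_k\to0$. ∎

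**Part (c).** After the first $d$ iterations, (4) holds with $\sigma=0$. Lemma 1 gives $\theta_{k+1}\ge\theta_k-O(\alpha^k)$. Since $\theta_k\le Q^\star+O(\alpha^k)$, the scores converge. Consequently,
$$M_k-m_k\le2\|\theta_k-\theta_{k-d}\|\to0.$$
So (3) eventually holds for any prescribed $\varepsilon_{\sf opt}>0$. Restarting the argument of Section 4.2 at a late iteration gives $\limsup_kE_k\le\beta H\varepsilon_{\sf opt}$. Hence $E_k\to0$. ∎

### B.2 Preparation for part (b)

Let $n\ge2\ell$ be a multiple of $\ell$. On an $n$-periodic run, the score used at time $k$ is
$$\sum_{j\in\mathbb Z_n}w_jQ_{k-j},\qquad w_{\ell+i}=\frac{\beta\alpha^i}{1-\alpha^n}\quad(0\le i<n).$$
We call this the *lagged score*. The total weight on lags congruent to $i$ modulo $\ell$ is
$$\rho_i=\rho\alpha^i\quad(0\le i<\ell),\qquad\text{where}\quad\beta\le\rho:=\frac\beta{1-\alpha^\ell}\le\frac1{1+\alpha}.\tag{13}$$
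Subscripts of $\rho_i$ are read modulo $\ell$.

It suffices to find periodic policies whose actions uniquely maximize the lagged scores. Initializing on that orbit then makes the algorithm follow it. In both constructions below, at every time some state has value $0$, and the same state has value $1$ at another time. Every policy in the cycle is therefore suboptimal.

We may pad action sets with copies of an action that have smaller reward. We may also map all rewards into $[0,1]$ by an increasing affine transformation.

### B.3 The range $0<x<H-3$

Define two $n$-periodic sequences.

- Let $q^+(k)=\mathbf 1[k\equiv0\bmod\ell]$. Its lagged score has maximum $\rho$, attained at $k=0$.
- Let $q^-(k)$ equal $0$ for $k\in\{-d,\dots,0\}$ modulo $n$, and $1$ otherwise. Its lagged score strictly decreases at $k=1,\dots,\ell$ and strictly increases at $k=\ell+1,\dots,n$. It therefore has a unique maximum $z\ge1-\alpha^{n-\ell}$ at $k\equiv0$.

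By (13), $\gamma(2-\rho)\ge\gamma(3+x)/(2+x)>1$. Choose $n$ so large that $G:=\gamma(1-\rho+z)>1$.

The states are $(\pm,t)$ for $t\in\mathbb Z_n$, with prescribed values $V_k(\pm,t)=q^\pm(k-t)$. For a state $s$ and an action $a\in\mathbb Z_n$, put $\lambda=V_a(s)/G\in[0,1)$. This action earns $\gamma\lambda(z-\rho)$. It moves to $(+,a)$ with probability $\lambda$, and to $(-,a)$ otherwise.

Its lagged score is at most $\gamma z$, with equality only when $k\equiv a$. Thus action $k\bmod n$ is the unique choice at time $k$. Its Q-value at that time is $\gamma\lambda(z-\rho)+\gamma\lambda=V_k(s)$, which verifies (1).

### B.4 The range $H-3\le x\le2H(H-3)$

**Step 1: a parameter inequality.** We claim that
$$(1-\gamma)(1-\gamma\rho)<\gamma^2\rho(1-\beta\rho).\tag{14}$$
By (13), the left side is at most $\frac{H+x}{H^2(1+x)}$, and the right side is at least $\frac{2x(H-1)^2}{H^2(1+x)(2+x)}$. So it suffices to show
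$$x+2H/x<2H^2-5H.$$
The left side is convex in $x$. Since $H\ge4$, its values at the two endpoints are at most $H+5$ and $2H^2-6H+1$. Both are less than $2H^2-5H$, which proves (14).

Put $\rho'=\rho-w_0>0$. Since $w_0\to0$ as $n\to\infty$, we can choose $n$ such that
$$\lambda_0:=\frac{(1-\gamma)(1-\gamma\rho')}{\gamma^2\rho'(1-\beta\rho)}\in(0,1).$$
For a small $\zeta>0$, define
$$A=\frac{1-\gamma+2\zeta}{\gamma\rho'},\qquad\lambda=\frac{A-(1-\gamma)-\zeta}{\gamma(1-\beta\rho)}.$$
Then $\lambda\to\lambda_0$ as $\zeta\to0$, so $\lambda\in(0,1)$ for small $\zeta$.

**Step 2: the MDP and its values.** The states are $L_i$ for $i\in\mathbb Z_\ell$ and $X_t$ for $t\in\mathbb Z_n$. The actions are as follows.

| Action | Reward | Next state |
|---|---|---|
| $\mathsf{rest}_i$ | $1-\gamma$ | $L_i$ |
| $\mathsf{bait}_t$ | $0$ | $X_t$ |
| $\mathsf{hold}_i$ | $A-\gamma\lambda$ | $L_{i-1}$ with probability $\lambda$, otherwise $L_i$ |

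For $t\equiv i\pmod\ell$, state $X_t$ offers $\mathsf{rest}_i$, $\mathsf{bait}_t$ and $\mathsf{hold}_i$. State $L_i$ offers $\mathsf{rest}_i$ and every $\mathsf{bait}_t$ with $t\equiv i\pmod\ell$. For such $i$ and $t$, prescribe the following play at time $k$.

- If $k\not\equiv i\pmod\ell$, both $L_i$ and $X_t$ play $\mathsf{rest}_i$ and have value $1$.
- If $k\equiv i\pmod\ell$, state $L_i$ plays $\mathsf{bait}_k$ and has value $0$. State $X_t$ plays $\mathsf{bait}_t$ with value $0$ when $k\equiv t\pmod n$. Otherwise, it plays $\mathsf{hold}_i$ with value $A$.

Substitution verifies (1). Here we use $\ell\ge2$, which ensures that $L_{i-1}$ has value $1$ whenever $L_i$ has value $0$.

**Step 3: the choices are strict.** Let $j=(k-i)\bmod\ell$. The lagged score of $\mathsf{rest}_i$ is $1-\gamma\rho_j$. Relative to it, the other actions have scores
$$\mathsf{bait}_t:\ \ \gamma A(\rho_j-w_{k-t})-(1-\gamma),\qquad\mathsf{hold}_i:\ \ A-(1-\gamma)-\gamma\lambda(1-\rho_j+\rho_{j+1}).$$

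The smallest weight among lags congruent to $j$ is $w_j=\alpha^jw_0$. Hence $\rho_j-w_{k-t}$ attains its maximum $\rho'$ only when $k\equiv t\pmod n$. Likewise, $\rho_j-\rho_{j+1}$ attains its maximum $\beta\rho$ only when $j=0$.

At these maxima, the two relative scores equal $2\zeta$ and $\zeta$, respectively. At all other times they are strictly negative when $\zeta=0$, and so remain negative for small $\zeta>0$. Every prescribed action is therefore the unique maximizer. Together with Appendix B.3, this proves part (b). ∎
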